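# MAXIMAL ROW SUFFICIENT PAIRS AND THE HORIZONTAL LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A horizontal linear complementarity problem in $n$ pairs of variables is equivalent to a standard one if its matrices form a row sufficient pair of rank $n$. We ask whether a row sufficient pair of smaller rank $k$ can be completed to such a pair by appending equations. For monotone product pairs, a classical extension theorem says that it can. We prove that a completion always exists when $k\le 2$. Whenever $3\le k<n$, there is a row sufficient pair to which no independent equation can be appended without destroying row sufficiency. Pairs without a completion occur in each of these ranks within the row $P_*(\kappa)$ class, for every $\kappa>0$. We deduce that the natural sign condition for a $P$-matrix to take prescribed values on $k$ independent vectors is sufficient for all data exactly when $k\le2$ or $k=n$. We also show that deciding whether a completion exists is coNP-hard.

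**Key words.** Complementarity problems, row sufficiency, maximal monotonicity, $P$-matrix, interpolation.

**AMS subject classifications.** 90C33, 15A83, 47H05

**1. Introduction.** Soon after the horizontal linear complementarity problem (HLCP) came into use, its best understood cases were found to be standard LCPs in disguise. Reductions of monotone problems were given by Güler [7], Sznajder and Gowda [16], Tütüncü and Todd [17], and Gowda [5]. Anitescu, Lesaja, and Potra [1] treated $P_*(\kappa)$ problems. In horizontal form, these reductions concern systems with as many independent equations as pairs of variables.

The monotone product pairs and row sufficient pairs of Mangasarian and Pang [10], studied further by Gowda [6], can have fewer equations. Indeed, it is observed in [10] that a monotone product pair may have no nonsingular column representative. In the monotone case this is easily repaired, because the extension theorem of Phillips [13] and Minty [11] supplies the missing equations. Our purpose is to decide whether the same holds in general: *is every row sufficient HLCP obtained from a row sufficient LCP by discarding equations?* We know of no earlier treatment of this question. The closest result outside the monotone case appears to be that of Johnson and Smith [8], who determined when a $P$-matrix maps one given vector to another. This corresponds to a single equation.

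The setting is as follows. Given real $m\times n$ matrices $M$ and $N$ and a vector $q\in R^m$, the HLCP $(M,N,q)$ is the system
$$Mx-Ny+q=0,\qquad (x,y)\ge0,\qquad x^Ty=0.$$
It is *feasible* if the first two conditions can be met. We associate with $(M,N)$ the subspace
$$W(M,N)\equiv\{(M^T\lambda,N^T\lambda):\lambda\in R^m\}\subseteq R^n\times R^n,$$
and call its dimension the *rank* of the pair. The *products* of a vector $(u,v)$ are the components $u_iv_i$ of the Hadamard product $u\circ v$. The pair is *row sufficient* if
$$[\,(u,v)\in W(M,N),\ u\circ v\le0\,]\ \Rightarrow\ u\circ v=0, \tag{1}$$
and *strictly row sufficient* if the same hypothesis implies $(u,v)=0$. Adapting [9], we call it a *row $P_*(\kappa)$ pair* if
$$u^Tv+4\kappa\sum_{i=1}^n\max(u_iv_i,0)\ge0\qquad\text{for all }(u,v)\in W(M,N). \tag{2}$$
Condition (2) implies (1). For $\kappa=0$ it says that $MN^T$ is positive semidefinite, that is, $(M,N)$ is a *monotone product pair*.

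The significance of (1) is explained by [10, Theorem 4.3(a)]: a square pair is row sufficient if and only if, for every $q$, each Karush-Kuhn-Tucker (KKT) vector of the problem of minimizing $x^Ty$ over the feasible region solves the HLCP. In particular, feasibility then implies solvability. This applies to any pair of rank at most $n$, since such a pair can be made square by deleting dependent rows and adding zero rows.

An *extension* of $(M,N)$ is a pair $(M',N')$ with $W(M',N')\supseteq W(M,N)$. A *completion* is a row sufficient extension of rank $n$; it is *strict* if it is strictly row sufficient. A row sufficient pair is *maximal* if it has no row sufficient extension of larger rank.

Our main result, Theorem 4.2, is that for $n\ge3$ the ranks of maximal pairs are exactly $3,4,\dots,n$. Thus three equations can leave no room for a fourth, however many variables there are. A smallest example without a completion is
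$$M=\begin{bmatrix}1&1&0&3\\ 1&1&1&0\\ -1&1&2&4\end{bmatrix},\qquad N=\begin{bmatrix}1&1&0&-3\\ -1&-1&1&0\\ 1&-1&-2&4\end{bmatrix}. \tag{3}$$
In Section 5 we show that completions can fail to exist under (2) for every $\kappa>0$, and that their existence is hard to decide.

**2. Completions and the Standard LCP.** All the properties just defined depend only on $W(M,N)$, and every subspace of $R^{2n}$ has this form. We therefore work with subspaces. We call $W(M,N)$ *sufficient*, *strict*, or *maximal* when the pair is row sufficient, strictly row sufficient, or maximal, respectively.

We begin with an exchange argument of the kind that underlies the reductions in [1, 16, 17]. The coordinates $u_i$ and $v_i$ are regarded as linear functions on $W$.

LEMMA 2.1. *If $W$ is a sufficient subspace of dimension $k$, then some $k$ coordinates, no two with the same index, are linearly independent on $W$. In particular, $k\le n$.*

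*Proof.* Take a largest independent family of coordinates with distinct indices. After interchanging some $u_i$ with $v_i$, it is $\{u_i:i\in I\}$. Suppose $|I|<k$. Then the family vanishes at some nonzero $w\in W$. For $j\notin I$, both $u_j$ and $v_j$ are combinations of the family, so they also vanish at $w$. Hence $v_h(w)\ne0$ for some $h\in I$.

Choose $w'\in W$ with $u_h(w')=1$ and $u_i(w')=0$ for $i\in I\setminus\{h\}$. By adding a multiple of $w$, we may assume $v_h(w')=-1$. By (1), some product of $w'$ is positive, and its index $j$ lies outside $I$. Evaluation at $w$ and then at $w'$ shows that $v_h$, $u_j$, and the $u_i$ with $i\in I\setminus\{h\}$ are independent. This is a larger family, a contradiction. □

The next result explains what a completion accomplishes.

PROPOSITION 2.2. *Suppose that $(M,N)$ has a completion and that the HLCP $(M,N,q)$ is feasible. Then, after interchanging some $x_i$ with $y_i$, there is a feasible standard LCP with a row sufficient matrix all of whose solutions solve the HLCP. If the completion is strict, this matrix is a $P$-matrix.*

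*Proof.* Let $(M',N')$ be a square completion, so that $M=EM'$ and $N=EN'$ for some matrix $E$. Take a feasible $(x^0,y^0)$ and put $q'\equiv N'y^0-M'x^0$. Then $Eq'=q$. Hence the HLCP $(M',N',q')$ is feasible, and its equations imply the original ones.

Interchanging $x_i$ with $y_i$ replaces $(u_i,v_i)$ by $(-v_i,-u_i)$ and does not alter the products. By Lemma 2.1 we may therefore assume that $N'$ is nonsingular. With $A\equiv(N')^{-1}M'$, the equations become $y=Ax+(N')^{-1}q'$, and $W(M',N')=\{(A^Tv,v):v\in R^n\}$. Now (1) is the definition of a row sufficient matrix, and its strict form characterizes $P$-matrices [2, Theorem 3.3.4]. □

The following is the finite-dimensional linear case of the extension theorem [11, 13]. We include its short proof.

PROPOSITION 2.3. *Suppose there is a vector $d>0$ such that $Q(u,v)\equiv\sum_id_iu_iv_i$ is nonnegative on $W$. Then $W$ has a completion on which $Q$ is nonnegative. In particular, every monotone product pair has a completion.*

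*Proof.* Any subspace on which $Q\ge0$ is sufficient. If $\dim W<n$, the $Q$-orthogonal complement of $W$ meets the $n$-dimensional subspace $\{u=v\}$ in some $z\ne0$. Since $Q(z)>0$, we have $z\notin W$, and $Q\ge0$ on $W+Rz$. Repeat until the dimension is $n$. □

For our examples it is convenient to use the coordinates
$$\alpha\equiv(u+v)/2,\qquad \beta\equiv(u-v)/2.$$
Then $u_iv_i=\alpha_i^2-\beta_i^2$, so that $u\circ v\le0$ means $|\alpha|\le|\beta|$ componentwise. We shall need two operations on subspaces.

LEMMA 2.4.

*(a) A direct sum of maximal subspaces, on disjoint sets of indices, is maximal.*

*(b) Let $I\subseteq\{1,\dots,n\}$, and let $|\tau_i|<1$ for $i\notin I$. If $W$ has a completion, then so does*
$$W_{I,\tau}\equiv\{(u_I,v_I):(u,v)\in W,\ \alpha_i=\tau_i\beta_i\text{ for all }i\notin I\}\subseteq R^{2|I|}.$$

*Proof.* A sufficient subspace $W$ is maximal if and only if every coset $z+W\ne W$ contains a vector whose products are nonpositive and not all zero. A direct sum of sufficient subspaces is clearly sufficient. Given a nontrivial coset of the sum, choose such a vector in each block where the coset is nontrivial, and zero in the other blocks. This proves (a).

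For (b), let $W'$ be a completion of $W$. The equations $\alpha_i=\tau_i\beta_i$, $i\notin I$, define a subspace of $W'$ of dimension at least $|I|$. On this subspace each product with $i\notin I$ is nonpositive, and it vanishes only if $u_i=v_i=0$. The sufficiency of $W'$ now shows that the projection onto the indices in $I$ is injective there and has a sufficient image. This image contains $W_{I,\tau}$ and, by Lemma 2.1, has dimension $|I|$. □

Direct sums also preserve strictness and condition (2).

*Remark.* By part (b) with $\tau=0$, a pair without a completion does not acquire one when zero columns are appended to $M$ and $N$. In other words, it does not help to allow auxiliary complementary variables in the new equations.

**3. Pairs of Rank at Most Two.** For one or two equations, no monotonicity is needed.

THEOREM 3.1. *Every row sufficient pair of rank at most two has a completion. If the pair is strictly row sufficient, it has a strict completion.*

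*Proof.* Let $W\equiv W(M,N)$ have dimension $k\le2$, and assume first that $W$ is strict. Write $W_I$ for the projection of $W$ onto a set $I$ of indices. It suffices to find $I$ such that this projection is injective and $W_I$ lies in a strict subspace $V\subseteq R^{2|I|}$ of dimension $|I|$. Indeed, $W$ is then the graph of a linear map on $W_I$. Extend the map linearly to $V$, and adjoin to its graph the vectors $(e_j,e_j)$, $j\notin I$. The span has dimension $n$ and contains $W$. A nonzero vector in it either has a nonzero component in $V$ or satisfies $u=v$. In both cases it has a positive product.

For $k=0$, take $I=\emptyset$. For $k=1$, let $I$ consist of one index at which a spanning vector has a positive product, and take $V=W_I$.

Let $k=2$, and identify $W$ with $R^2$. The lines through the origin form a circle. Those on which $u_iv_i$ is positive form a set $A_i$ that is empty or an open arc. It is never the whole circle, since $u_i$ vanishes on some line. By strictness the $A_i$ cover the circle. We can therefore subdivide the circle into finitely many closed arcs, each contained in some $A_i$.

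Choose such a subdivision with the least number $r$ of arcs; then $r\ge2$. No $A_i$ contains two of these arcs, since otherwise the smallest subarc of $A_i$ containing both could replace all the arcs inside it. After renumbering the indices, we obtain vectors $w^1,\dots,w^r,w^{r+1}=-w^1$ such that, for $i=1,\dots,r$, we have $\delta_i\equiv\det(w^i,w^{i+1})>0$ and
$$u_iv_i>0\ \text{ at every nonzero nonnegative combination of }w^i\text{ and }w^{i+1}. \tag{4}$$

Put $I\equiv\{1,\dots,r\}$. For $\ell\in R^r$, set $\ell_{r+1}\equiv-\ell_1$, and let $T\ell\in R^{2r}$ be the vector whose $i$th pair of coordinates is the $i$th pair of coordinates of
$$(\ell_iw^{i+1}-\ell_{i+1}w^i)/\delta_i\in W. \tag{5}$$
If $\ell\ne0$, the sequence $\ell_1,\dots,\ell_r,-\ell_1$ has two consecutive terms $\ell_i,\ell_{i+1}$, not both zero, with $\ell_i\ell_{i+1}\le0$. By (4), the $i$th product of $T\ell$ is positive. Thus the linear map $T$ is injective, and its range $V$ is strict.

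For $w\in W$, the choice $\ell_i=\det(w^i,w)$ makes (5) equal to $w$ for every $i$. Hence $W_I\subseteq V$. The projection is injective because $A_1,\dots,A_r$ cover the circle. This settles the strict case.

Now let $W$ be sufficient but not strict. It contains a vector $w^0\ne0$ whose products all vanish. If $k=1$, Proposition 2.3 applies. If $k=2$, choose coordinates $(s,t)$ on $W$ with $w^0=(0,1)$. For each $i$, at least one of $u_i,v_i$ is a multiple of $s$, so that
$$u\circ v=s(sa+tb)$$
for some $a,b\in R^n$.

Suppose that $b_h=0$ and $a_h>0$ for some $h$. Then $u_h$ and $v_h$ are both nonzero multiples of $s$. Keep these two formulas. For each $i\ne h$, keep the formula of one coordinate that is a multiple of $s$, and let the other coordinate vary freely. This defines an $n$-dimensional subspace containing $W$. On it, $u_hv_h\le0$ forces $s=0$, and hence $u\circ v=0$. It is therefore a completion.

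In the remaining case, $a_i\le0$ whenever $b_i=0$. We claim that some $d>0$ satisfies $a^Td\ge0$ and $b^Td=0$. If not, Motzkin's theorem of the alternative gives $s\ge0$ and $t$ such that $sa+tb$ is nonpositive and nonzero. When $s=0$, the vector $a+\mu tb$ has the same two properties for large $\mu$. So we may assume $s>0$, which contradicts (1). The claim follows. Hence $\sum_id_iu_iv_i=(a^Td)s^2\ge0$ on $W$, and Proposition 2.3 applies. □

**4. Maximal Pairs.** We now show that three equations can already be maximal. Let $n\ge4$, $p\equiv n-2$, and $\gamma\equiv1-1/(6n)$. Define $W_n$ to be the three-dimensional subspace, with parameters $(a,b,c)\in R^3$, given by
$$\begin{aligned}(\alpha_j,\beta_j)&=(a,\ b-(2j-p-1)c),\qquad j=1,\dots,p,\\ (\alpha_{p+1},\beta_{p+1})&=(b,\ pc),\\ (\alpha_n,\beta_n)&=(c,\ \gamma a).\end{aligned} \tag{6}$$
For fixed $a$ and $c$, each of the first $p$ products is positive on an interval of values of $b$. When $|c|$ is close to $\gamma|a|$, consecutive intervals barely overlap. The proof below shows that any displacement out of $W_n$ opens a gap.

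PROPOSITION 4.1. *The subspace $W_n$ is strict. For every $z\in R^{2n}\setminus W_n$ there is a vector $w\in W_n$ such that all $n$ products of $z+w$ are negative. In particular, $W_n$ is maximal.*

*Proof.* Suppose $|\alpha|\le|\beta|$ in (6). Since $|b|\le p|c|$, some $j$ satisfies $|b-(2j-p-1)c|\le|c|$. Hence $|a|\le|c|\le\gamma|a|$, which gives $a=c=0$ and then $b=0$. Thus $W_n$ is strict.

Let $z\notin W_n$. By subtracting a vector of $W_n$, we may assume that the coordinates $\alpha_{p+1}$, $\alpha_n$, and $\beta_n$ of $z$ vanish. Denote its other coordinates by
$$(\alpha_j,\beta_j)=(a_j,-b_j)\quad(j=1,\dots,p),\qquad \beta_{p+1}=f.$$
Put $a_0=a_{p+1}=0$, $b_0=-f$, $b_{p+1}=f$, and
$$\Delta\equiv\max_{0\le j\le p}\left(|b_{j+1}-b_j|+|a_j+a_{j+1}|\right).$$
If $\Delta=0$, then all the $a_j$ vanish and all the $b_j$ are equal. Since $b_0=-b_{p+1}$, this would give $z=0$. So $\Delta>0$, and by scaling we may assume $\Delta=1$. Then $|a_j|\le p$ for every $j$. Choose an index $h$ attaining the maximum and signs $\sigma,\tau\in\{-1,1\}$ such that
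$$\sigma(b_{h+1}-b_h)-\tau(a_h+a_{h+1})=1. \tag{7}$$

Let $s\equiv2p$ and $t\equiv2p+1/3$. Let $w\in W_n$ have the parameters $(a,b,c)=(\tau t,\sigma\xi,\sigma s)$, where $\xi$ is still to be chosen. The last product of $z+w$ is negative, because $s/t=1-1/(6p+1)<\gamma$. For $1\le j\le p$ we have $t+\tau a_j>0$, and the $j$th product is negative exactly when $\xi\notin[L_j,R_j]$, where
$$\begin{aligned}L_j&\equiv(2j-p-1)s+\sigma b_j-(t+\tau a_j),\\ R_j&\equiv(2j-p-1)s+\sigma b_j+(t+\tau a_j).\end{aligned}$$
The product with index $p+1$ is negative if $R_0<\xi<L_{p+1}$, where
$$R_0\equiv-ps+\sigma b_0,\qquad L_{p+1}\equiv ps+\sigma b_{p+1}=-R_0.$$

Both sequences $R_0,\dots,R_p$ and $L_1,\dots,L_{p+1}$ are increasing, since each consecutive difference is at least $2s-1-2p>0$. By (7),
$$L_{h+1}-R_h=\begin{cases}1-2(t-s)=1/3&\text{if }0<h<p,\\ 1-(t-s)=2/3&\text{if }h=0\text{ or }h=p.\end{cases}$$
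Take $\xi$ strictly between $R_h$ and $L_{h+1}$. Then $\xi>R_j$ for all $j\le h$, and $\xi<L_j$ for all $j>h$. Consequently every product of $z+w$ is negative. □

Together with Theorem 3.1, this determines all the possible ranks.

THEOREM 4.2. *Let $n\ge3$. A maximal row sufficient pair with $n$ columns and rank $k$ exists if and only if $3\le k\le n$. For each such $k$ it can be chosen strictly row sufficient.*

*Proof.* Necessity follows from Lemma 2.1 and Theorem 3.1. For $k=n$, take $M=N=I$. For $3\le k<n$, take the direct sum of $W_{n-k+3}$ and $k-3$ copies of the line $\{u=v\}\subseteq R^2$. It is strict and has dimension $k$. It is maximal by Proposition 4.1 and Lemmas 2.1 and 2.4(a). □

In terms of the HLCP, consider the three equations that correspond to (6). They are feasible for every $q\in R^3$, since a Farkas certificate would yield a nonzero vector of $W_n$ with $u\ge0\ge v$. Every KKT vector of the bilinear program is a solution. Yet whichever independent fourth equation is appended, [10, Theorem 4.3(a)] gives a right-hand side for which some KKT vector is not a solution.

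*Remark.* This behavior persists under small perturbations of the two $3\times n$ matrices. Strictness is an open condition. For the second assertion of Proposition 4.1, it is enough to consider $z$ in the unit sphere of a fixed complement of $W_n$. By compactness, finitely many triples $(a,b,c)$ serve for all such $z$, with products bounded away from zero.

**4.1. Interpolation by $P$-matrices.** Let $U,V\in R^{n\times k}$, where $U$ has independent columns. If $AU=V$ for some $P$-matrix $A$, then
$$\max_i\,(Ut)_i(Vt)_i>0\qquad\text{for all }t\ne0. \tag{8}$$
The converse for $k=1$ is contained in [8]. We can now settle it for every $k$, and also treat nonlinear interpolants. Recall from [12] that $F$ is a *$P_0$-function* on a set if any two distinct points $u,u'$ of the set admit an index $i$ with $u_i\ne u_i'$ and $(u_i-u_i')(F_i(u)-F_i(u'))\ge0$. It is a *$P$-function* if this product can be taken positive.

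COROLLARY 4.3.

*(a) Let $1\le k\le n$. Condition (8) guarantees a $P$-matrix $A$ with $AU=V$, for all $U,V\in R^{n\times k}$, if and only if $k\le2$ or $k=n$.*

*(b) For every $n\ge4$ there is a linear $P$-function from a three-dimensional subspace of $R^n$ into $R^n$ that cannot be extended, as a $P_0$-function, to even one further point.*

*Proof.* Condition (8) says that $\{(Ut,Vt):t\in R^k\}$ is a strict subspace of dimension $k$. A strict subspace contains no nonzero vector with $u=0$, so it is the graph of a linear $P$-function. If its dimension is $n$, it is the graph of a $P$-matrix. Part (a) thus follows from Theorems 3.1 and 4.2.

For (b), let $F$ be the function with graph $W_n$. If $u^0$ lies outside its domain and $v^0$ is arbitrary, Proposition 4.1 yields a point $u$ of the domain with $(u^0-u)\circ(v^0-F(u))<0$. So $v^0$ cannot be the value of a $P_0$-extension at $u^0$. □

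**5. Nearly Monotone Pairs.** One might expect Proposition 2.3 to survive when (2) holds with a small $\kappa$, at least if $n$ is fixed. To show that it does not, we consider the subspaces $W(\theta,\gamma)\subseteq R^8$ given by
$$\alpha=(a,\ a,\ b,\ c),\qquad \beta=(b-\theta c,\ b+\theta c,\ c,\ \gamma a), \tag{9}$$
where $\gamma$ is now a free parameter. The next proof uses determinants at the vertices of a cube, a device familiar from the theory of interval matrices [15].

LEMMA 5.1. *If $\gamma>1$, then $W(\theta,\gamma)$ has no completion, whatever the value of $\theta$.*

*Proof.* Suppose $W'$ is a completion. On $W'$, the equation $\alpha=0$ implies $\beta=0$. Hence $W'$ can be parametrized by $\alpha=(a+d,a-d,b,c)$, and $W(\theta,\gamma)$ is its hyperplane $d=0$. For some constants $h_1,\dots,h_4$ we thus have
$$\beta=\big(b-\theta c+(h_1+h_2)d,\ \ b+\theta c+(h_1-h_2)d,\ \ c+h_3d,\ \ \gamma a+h_4d\big).$$
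Consider the equations $\alpha=(r\beta_1,r\beta_2,s\beta_3,t\beta_4)$. After the first two are replaced by their half-sum and half-difference, their determinant in the unknowns $(a,d,b,c)$ is
$$\begin{aligned}D(r,s,t)&=\det\begin{bmatrix}1&-rh_1&-r&0\\ 0&1-rh_2&0&r\theta\\ 0&-sh_3&1&-s\\ -t\gamma&-th_4&0&1\end{bmatrix}\\ &=(1-rh_2)(1-\gamma rst)+\theta rt\,(h_4+\gamma rh_1+\gamma rsh_3).\end{aligned}$$
For $r,s,t\in(-1,1)$, a nonzero solution would have nonpositive products, not all zero. So $D$ does not vanish on the open cube. Since $D(0,0,0)=1$, it is nonnegative on the closed cube.

At the four vertices with $rst=1$ we have
$$D=(1-rh_2)(1-\gamma)+\theta\,(sh_4+\gamma th_1+\gamma rh_3).$$
Each of $r,s,t$ has mean zero over these vertices. The mean of $D$ is therefore $1-\gamma<0$, a contradiction. □

For $\theta=1/2$, the inequalities $|\alpha_i|\le|\beta_i|$, $i=1,2,3$, imply
$$|a|\le\min(|b-c/2|,\,|b+c/2|)\le|c|/2. \tag{10}$$
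Hence $W(1/2,\gamma)$ is strict for $0<\gamma<2$. Taking $\gamma=3/2$, writing $2c$ for $c$, and doubling the last pair of coordinates gives the example (3). Small values of $\theta$ give nearly monotone examples.

THEOREM 5.2. *Let $\kappa>0$ and $3\le k<n$. There is a strictly row sufficient row $P_*(\kappa)$ pair with $n$ columns and rank $k$ that has no completion. If $k\ge3n/4$, it can be chosen maximal.*

*Proof.* Put $\theta\equiv\min(1/8,\kappa/4)$ and $\gamma\equiv1+\theta^2$, so that $\gamma^2-1\le3\theta^2$. Let $W$ be obtained from $W(\theta,\gamma)$ by halving $u_1$ and $u_2$. This change of coordinates preserves the signs of all products, so $W$ has no completion.

Take a nonzero vector of $W$, scaled so that $\max(|a|,|b|,|c|)=1$, and let $S$ be the sum of its positive products. Adding the four products gives
$$u^Tv=-(\gamma^2-1)a^2-\theta^2c^2\ge-4\theta^2. \tag{11}$$
Each product is at most $S$. Applying this to the larger of the first two, and then to the last two, we obtain
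$$a^2\le b^2-2\theta|bc|+\theta^2+2S,\qquad b^2\le c^2+S,\qquad c^2\le a^2+3\theta^2+S.$$
Let $\varepsilon\equiv4\theta^2+4S$. The sum of these inequalities is $2\theta|bc|\le\varepsilon$. They also show that any two of $a^2,b^2,c^2$ differ by at most $\varepsilon$, so that $|bc|\ge1-\varepsilon$. Consequently
$$\varepsilon\ge\frac{2\theta}{1+2\theta}\ge\frac{8\theta}{5},\qquad 4S\ge\frac{8\theta}5-\frac\theta2\ge\theta.$$
In particular $S>0$, so $W$ is strict. Moreover $4\kappa S\ge4\theta^2$, and (11) yields (2). Since $W$ has dimension three and no completion in $R^8$, it is maximal.

For general $n$ and $k$, form the direct sum of $W$ with $k-3$ lines $\{u=v\}$ and $n-k-1$ zero subspaces of $R^2$. By Lemma 2.4(b) with $\tau=0$, it has no completion. If $k\ge3n/4$, use instead $n-k$ copies of $W$ and $4k-3n$ lines, and apply Lemma 2.4(a). □

On the other hand, the subspaces $W_n$ cannot all satisfy (2) with one value of $\kappa$. The following bound, obtained by the standard comparison of trace and rank, shows that this is unavoidable.

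PROPOSITION 5.3. *If a strictly row sufficient row $P_*(\kappa)$ pair with $n$ columns and rank $k$ is maximal, then $n\le(1+2\kappa)k(k+1)$.*

*Proof.* We claim that for each $i$, some vector of $W\equiv W(M,N)$ has its $i$th product equal to one and all other products nonpositive. This is clear if $(e_i,e_i)\in W$. Otherwise, by maximality, some vector $(e_i,e_i)+w$ with $w\in W$ has nonpositive products. Then $w\ne0$, and its products at indices other than $i$ are nonpositive. By strictness its $i$th product is positive, and scaling proves the claim.

Let $G$ be the $n\times n$ matrix whose $i$th column lists the products of this vector. By (2), the absolute values in each column sum to at most $2+4\kappa$. Every eigenvalue of $G$ therefore has modulus at most $2+4\kappa$. The products are quadratic forms in $k$ variables, so $G$ has rank at most $k(k+1)/2$. Thus $n=\operatorname{trace}G\le(2+4\kappa)k(k+1)/2$. □

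For fixed $\kappa>0$, the least rank of such a pair therefore lies between $\sqrt{n/(1+2\kappa)}-1$ and $\lceil3n/4\rceil$. We have not determined its order of growth.

**5.1. Recognizing pairs that have a completion.** Recognizing $P$-matrices is coNP-complete [3]. The next theorem shows that the existence of a completion is hard to decide even when strict row sufficiency is guaranteed and only one equation is missing. The use of maximum cuts follows Poljak and Rohn [14].

THEOREM 5.4. *For rational pairs that are given to be strictly row sufficient of rank $n-1$, deciding whether a completion exists is coNP-hard, and deciding whether a strict completion exists is coNP-complete.*

*Proof.* Let $\mu$ be the size of a maximum cut in a graph with edge set $E$. It is NP-complete to decide whether $\mu\ge K$ for a given integer $K$ [4]. Since $\mu\ge|E|/2$, we may assume $2K-1>|E|$. Put $\eta\equiv1/(2K-1)$ and $\gamma\equiv2\eta\mu<2$.

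Orient the edges arbitrarily. Introduce parameters $a,b,c$, a parameter $s_i$ for each vertex $i$, and a parameter $r_e$ for each edge $e=(i,j)$. Let $W$ be the subspace whose pairs of $(\alpha,\beta)$-coordinates are
$$(a,\,b-c/2),\quad(a,\,b+c/2),\quad(b,\,c),\quad\Big(c,\ \eta\sum_er_e\Big),\quad(s_i,\,a),\quad(r_e,\,s_i-s_j).$$
Its dimension is one less than the number $n$ of pairs.

Suppose $|\alpha|\le|\beta|$. The convex function $\sum_{(i,j)\in E}|s_i-s_j|$ attains its maximum over the cube $|s_i|\le|a|$ at a vertex, and this maximum is $2\mu|a|$. Hence
$$|c|\le\gamma|a|. \tag{12}$$
With (10) this gives $a=0$, and then all parameters vanish. So $W$ is strict for every graph.

If $\mu<K$, then $\gamma<1$. Extend $W$ by a new parameter $d$, replacing $\alpha_1$ by $a+d$ and $\alpha_2$ by $a-d$. If $|\alpha|\le|\beta|$ in the extension, then (12) still holds, and
$$2|a|\le|b-c/2|+|b+c/2|\le2|c|\le2\gamma|a|.$$
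Again all parameters vanish, including $d$. The extension is thus a strict completion.

If $\mu\ge K$, then $\gamma>1$. Choose $\rho\in(0,1)$ with $\rho^2\gamma>1$, and let the signs $\sigma_i=\pm1$ describe a maximum cut. Let $I$ consist of the first four indices, and put $\tau_i=\rho\sigma_i$ for vertices and $\tau_e=\rho(\sigma_i-\sigma_j)/2$ for edges. The equations of Lemma 2.4(b) give $\eta\sum_er_e=\rho^2\gamma a$, so that $W_{I,\tau}=W(1/2,\rho^2\gamma)$. By Lemmas 2.4(b) and 5.1, $W$ has no completion. This proves both hardness assertions.

It remains to certify that a strict subspace $W$ of dimension $n-1$ has no strict completion. For $z\in R^{2n}$ and $\tau\in R^n$, let $D(\tau,z)$ be the determinant whose columns are the vectors $\alpha-\tau\circ\beta$ formed from a basis of $W$ and from $z$. Then $W+Rz$ is a strict completion if and only if $D(\tau,z)\ne0$ for all $\tau\in[-1,1]^n$. Since $D$ is affine in each $\tau_i$, this means that $D(\cdot,z)$ has one strict sign at all vertices of the cube.

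Write $D(\tau,z)=g(\tau)^Tz$. By Gordan's theorem, no suitable $z$ exists if and only if the origin is a convex combination of the vectors $g(\tau)$, $\tau\in\{-1,1\}^n$. By Carathéodory's theorem, at most $2n+1$ of these vectors are needed. Their sign vectors $\tau$ form a certificate that can be checked in polynomial time by linear programming. □
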